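# An Accelerated Distributed Optimization Flow for Weight-Balanced Multi-Agent Networks with Unknown Bounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies continuous-time distributed optimization over a fixed, strongly connected, weight-balanced digraph. Each link has its own unknown time-varying delay, and only a common bound $\bar d$ is known. The local costs are convex and smooth, their average is strongly convex, and $\kappa$ denotes the condition number. We give a scheme that is linear and time-invariant apart from the local gradients, and that uses no leader, time stamps, counters or prescribed initial values. It converges to the exact minimizer at the exponential rate $c/(\bar d\sqrt\kappa)$, where $c$ depends only on the graph. Bounded disturbances cause a proportional error. The order in $\bar d$ and $\kappa$ matches the dimension-free lower bound for first-order methods, while the dependence on the graph is not optimized. We also show that, on a directed four-cycle, Rahimi's scheme with any gains and any uniform self-weight of at least one cannot guarantee a rate of order better than $1/(\bar d\kappa^{2/3})$.

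**Keywords:** Distributed optimization; Time-varying delay; Acceleration; Multi-agent systems.

## I. Introduction

In distributed optimization, networked agents minimize a sum of private costs by exchanging data with their neighbors. These data arrive late, so a scheme is judged by the delay bound $\bar d$ that it tolerates and by its exponential rate $\rho$. Slowing a scheme down increases $\bar d$ and decreases $\rho$ by the same factor. The quantity to improve is therefore the product $\rho\bar d$.

Kia et al. [3] analyzed a proportional-integral flow on weight-balanced digraphs without delay. Yang et al. [2] added a common time-varying delay and obtained linear matrix inequalities (LMIs) for convergence. Rahimi [1] evaluated each gradient at a weighted combination of an agent's state and its neighbors' delayed states. The main result of [1], Theorem 3.2, is again an LMI test, and it gives no rate. It assumes:

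- one delay shared by all links, with derivative bounded by a constant below one;
- that each agent applies this same delay to its own state;
- integrator states that initially sum to zero;
- strongly convex local costs.

Hatanaka et al. [4] and Li et al. [5] proved asymptotic convergence for unknown, link-dependent, constant delays on undirected graphs. In discrete time, Tian et al. [6] obtained non-accelerated linear convergence under bounded delays, using cumulative counters and a prescribed initialization. Wu et al. [7] need no delay bound, but their limit is inexact. Even et al. [8] postpone each update until its delay bound has elapsed, which makes the delays constant. Donato Ridgley et al. [9] removed the initialization requirement for synchronous, non-accelerated methods.

The best possible dependence on the condition number is $\sqrt\kappa$ [10], [11]. It is attained by methods that run in synchronized rounds [10], [12], and a synchronizer [13] can enforce such rounds over delaying links. Fang et al. [14] obtain acceleration in a shared-memory model by compensating explicitly for staleness. Momentum under delay is also the subject of the recent preprint [15], with which no comparison is attempted here. To our knowledge, the optimal order has not been obtained by a leaderless time-invariant flow that never learns the age of its data.

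The contributions are as follows.

1. We give such a flow and prove $\rho\bar d\ge c/\sqrt\kappa$ on every strongly connected weight-balanced digraph, with $c$ depending only on the graph. The result covers all measurable link delays bounded by $\bar d$ and all initial data. The local costs are convex and smooth, and only their average must be strongly convex. The order in $\bar d$ and $\kappa$ is optimal, with no logarithmic loss.
2. We prove that retuning the earlier flows does not reach this order on a directed four-cycle. The scheme of [1], with uniform self-weight at least one, has $\rho\bar d=O(\kappa^{-2/3})$. The scheme of [2] has $\rho\bar d=O(\kappa^{-1})$.

The components of the flow are known. They are momentum with Hessian-driven damping [16], its combination with gradient tracking [17], and a proportional-integral average estimator [18] with the Laplacian placed after the integrator [9]. The new part is the delay analysis.

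Section II states the problem, and Section III gives the scheme and the theorems. Section IV discusses their use, Section V compares the schemes, and Section VI concludes. The remaining proofs are in Section VII.

## II. Problem Statement and Preliminaries

There are $N\ge2$ agents. The weight $a_{ij}$ is positive if agent $i$ hears agent $j$, and zero otherwise. Let $A=[a_{ij}]$, and let $L$ be the Laplacian. The agents seek the minimizer $x^*\in\mathbb R^n$ of

$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$.

**Assumption 1.** The digraph is strongly connected and weight-balanced. The weights are scaled so that $\sum_j a_{ij}\le1$ for all $i$.

**Assumption 2.** Each $f_i$ is convex with $l$-Lipschitz gradient, and $F$ is $m$-strongly convex. We write $\kappa=l/m$.

**Assumption 3.** At time $t$, agent $i$ holds the message that agent $j$ sent at time $t-d_{ij}(t)$, where $d_{ij}$ is a Borel function with values in $[0,\bar d]$. All vectors in one message have the same delay.

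Let $\lambda_2>0$ be the second smallest eigenvalue of $(L+L^T)/2$, and put

$$\lambda=\min\{\lambda_2,\ N^{-1/2}\}.$$

For a stacked vector $v=(v_1,\dots,v_N)$, write

$$\bar v=\frac1N\sum_i v_i,\qquad \Pi v=v-\bar v,\qquad |v|^2=\frac1N\sum_i|v_i|^2 .$$

A single vector is identified with its $N$-fold repetition, and matrices of order $N$ act blockwise. Note that $|v|\le\lambda^{-1}\frac1N\sum_i|v_i|$. Without knowing any delay, agent $i$ can compute

$$(\mathcal Lv)_i(t)=\sum_j a_{ij}\big[v_i(t)-v_j(t-d_{ij}(t))\big].\tag{2}$$

For comparison, the scheme of [1] is

$$\begin{aligned}
\dot z(t)&=\gamma Lx(t-d(t)),\\
\dot x(t)&=-\alpha\nabla f\big(\mathbf w_ax(t)+\mathbf w_nx(t-d(t))\big)-z(t)-\beta Lx(t-d(t)),
\end{aligned}\tag{3}$$

with $\bar z(0)=0$ and $\nabla f(x)=(\nabla f_i(x_i))_i$. The choice $\mathbf w_a=I$, $\mathbf w_n=0$ gives the scheme of [2].

The first two lemmas below are standard.

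**Lemma 1.** Under Assumption 1, $\|A\|_2\le1$, $\|L\|_2\le2$, and $\|e^{-Lt}\Pi\|_2\le e^{-\lambda t}$ for $t\ge0$. The kernel of $L$ consists of the consensus vectors, and its range consists of the vectors with zero mean.

**Lemma 2** [19, Theorem 2.1.5]. If $f$ is convex with 1-Lipschitz gradient, then

$$|\nabla f(a)-\nabla f(a')|^2\le\langle a-a',\nabla f(a)-\nabla f(a')\rangle,$$

$$0\le f(a)-f(a')-\langle\nabla f(a'),a-a'\rangle\le\tfrac12|a-a'|^2 .$$

The next lemma describes a gradient evaluated near a line. In its first estimate, the distance from the line enters only quadratically.

**Lemma 3.** Let $f$ be as in Lemma 2. Let $\ell>0$ and $a=X+cY+e$, where $X,Y,e\in\mathbb R^n$ and $|c|\le\ell/2$. Put $q=\langle Y,\nabla f(X+\ell Y)-\nabla f(X-\ell Y)\rangle$. Then

$$|\langle Y,\nabla f(a)-\nabla f(X)\rangle|\le q+\frac{|e|^2}{2\ell},\qquad |\nabla f(a)-\nabla f(X)|\le\sqrt{\ell q/2}+|e| .$$

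*Proof.* The function $\phi(s)=\langle Y,\nabla f(X+sY)\rangle$ is nondecreasing, and $q=\phi(\ell)-\phi(-\ell)$. For $h=\nabla f(X+\ell Y)-\nabla f(a)$, Lemma 2 gives

$$(\ell-c)\langle Y,h\rangle\ge|h|^2+\langle e,h\rangle\ge-|e|^2/4 .$$

Hence $\langle Y,\nabla f(a)\rangle\le\phi(\ell)+|e|^2/(2\ell)$. By symmetry, it is also at least $\phi(-\ell)-|e|^2/(2\ell)$. Since $\phi(-\ell)\le\phi(0)\le\phi(\ell)$, the first estimate follows.

Lemma 2 also gives $|\nabla f(X+cY)-\nabla f(X)|^2\le|c|\,q$. The second estimate then follows from the Lipschitz property. ∎

## III. Main Results

Agent $i$ keeps five vectors $x_i,y_i,w_i,z_i,p_i\in\mathbb R^n$ and broadcasts $(x_i,y_i,z_i,p_i)$. With $u_i=w_i-(\mathcal Lz)_i$, it runs

$$\begin{aligned}
k^{-1}\dot x_i&=\delta(y_i-u_i)-(\mathcal Lx)_i,\\
k^{-1}\dot y_i&=-\delta(\sigma y_i+u_i)-(\mathcal Ly)_i,\\
k^{-1}\dot w_i&=\tfrac\varepsilon2\big(l^{-1}\nabla f_i(x_i)-w_i\big),\\
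k^{-1}\dot z_i&=u_i-p_i,\\
k^{-1}\dot p_i&=\varepsilon(u_i-p_i)-(\mathcal Lp)_i .
\end{aligned}\tag{4}$$

The last three equations make $u_i$ track the scaled average gradient. The first two form a momentum method with position $x_i$ and velocity $y_i$. For a parameter $\eta>0$, the gains are

$$\sigma=\frac1{\sqrt\kappa},\qquad \varepsilon=\frac{\lambda^2}{160},\qquad \delta=(\eta\lambda)^3,\qquad k=\frac\delta{\bar d}.\tag{5}$$

The initial data are arbitrary continuous functions on $[-\bar d,0]$. The right side of (4) is measurable in time and globally Lipschitz in the past trajectory. Picard iteration therefore gives a unique locally absolutely continuous solution for $t\ge0$.

### A. Optimality Analysis

The equilibria are optimal without any condition on the initial data.

**Theorem 3.1.** Under Assumptions 1–3, a constant state solves (4) if and only if

$$x_i=x^*,\qquad y_i=p_i=0,\qquad w_i=l^{-1}\nabla f_i(x^*)\quad\text{for all } i,\qquad Lz=w .$$

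Such a state exists.

The proof is in Section VII-A.

### B. Convergence Analysis

The following theorem is the main result.

**Theorem 3.2.** There is an absolute constant $\eta_0>0$ with the following property. Let Assumptions 1–3 hold, and choose the gains (5) with $0<\eta\le\eta_0$. Let a Borel disturbance of norm at most $\nu_0\ge0$ be added to the right side of each equation in (4). Then every solution satisfies

$$\max_i|x_i(t)-x^*|\le M\big(R_0e^{-\rho t}+\nu_0\big)\quad(t\ge0),\qquad \rho=\frac{\eta^7\lambda^6}{16\,\bar d\,\sqrt\kappa}.\tag{6}$$

Here $R_0$ is the supremum distance of the initial data from any chosen equilibrium. The constant $M$ depends only on $\eta$, $\lambda$ and $\kappa$.

The proof, in Section VII-B, rests on two observations.

First, $x$ and $y$ pass through the same delays. To first order, the delays therefore multiply the speeds of both by one common factor, which adds no energy to the system.

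Second, every stale gradient was evaluated near the line through the current mean position in the direction of the mean velocity. Lemma 3 then bounds the work done by the gradient errors in terms of the curvature along that line. One additional term in the Lyapunov function dissipates this curvature.

### C. Limits on the Convergence Rate

Let $\mathcal E_r$ be the span of the first $r$ coordinate vectors of $\mathbb R^n$. Call a scheme *coordinate-respecting* if the following holds when it starts from zero data. Whenever $\nabla f_i$ maps $\mathcal E_r$ into itself, agent $i$ holds and sends only vectors in $\mathcal E_r$ for as long as it has received only such vectors. The flows (3) and (4) and the usual first-order methods have this property.

The next statement is the lower bound of [10], [11], adapted to continuous time.

**Proposition 3.3.** Let $\kappa>1$, and let all delays equal $\bar d$. Suppose that a coordinate-respecting scheme started from zero guarantees

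$$|x_i(t)-x^*|\le M\Big(|x^*|+\max_j|\nabla f_j(x^*)|\Big)e^{-\rho t}$$

for all $n$ and all costs satisfying Assumption 2, with $M$ and $\rho$ independent of $n$ and of these costs. Then $\rho\bar d\le\sqrt{6/(\kappa-1)}$.

Thus (6) has the optimal order in $\bar d$ and $\kappa$ on every fixed graph. The earlier flows fall short of this order already on four nodes.

**Theorem 3.4.** Consider (3) on the directed four-cycle, with $(Px)_i=x_{i+1}$ and $L=I-P$. Let $n=4$, $\kappa\ge2$, $\alpha,\beta,\gamma>0$, and

$$\mathbf w_a=(1+\vartheta)I,\qquad \mathbf w_n=-\vartheta P,\qquad\vartheta\ge0 .$$

Suppose that every solution with $\bar z(0)=0$ satisfies $|x(t)-x^*|=O(e^{-\rho t})$, for every constant delay in $[0,\bar d]$ and all quadratic costs with Hessians between $mI$ and $lI$. Then

$$\rho\bar d\le\min\Big\{\frac{1600(1+\vartheta)}{\kappa},\ \frac{92}{\kappa^{2/3}}\Big\}.\tag{7}$$

These two results are proved in Sections VII-C and VII-D.

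## IV. Benefits and Applications

**Benefits.** Theorem 3.2 removes the four hypotheses of [1] listed in Section I, and it replaces the LMI test by gain formulas and a rate. The term $\nu_0$ covers bounded channel noise, gradient errors and quantization errors. Quantization is one of the issues left open in [1].

These benefits have a cost. A message carries four vectors, whereas (3) sends one. The agents must know $\bar d$, $l$, $m$ and $\lambda$. The factor $\lambda^6$ is worse than the graph dependence of synchronized methods [10]. The constant $\eta_0$ is small and is not computed here, so the gain in rate is asymptotic in $\kappa$.

**Applications.** Assumption 3 only bounds the age of the message in use. It therefore covers sampled transmission, lost packets and packets that arrive out of order, as long as that age stays below $\bar d$. Because the initial data are arbitrary, the network also recovers from a memory fault or a change of costs without a restart. These conditions are typical of sensor networks and robot teams that have no common clock.

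## V. Comparative Results

The comparisons below are analytical.

**Example 1.** On the directed four-cycle, $\lambda_2=1$ and $\lambda=1/2$. Table I collects the worst-case results. The self-weight 1.3 used in the examples of [1] corresponds to $\vartheta=0.3$.

**Table I. Rate–delay product on the directed four-cycle, for $\kappa\ge2$**

| Scheme | Delays | $\rho\bar d$ |
|---|---|---|
| [2], any gains | common, constant | at most $1600/\kappa$ |
| [1], $\vartheta=0.3$, any gains | common, constant | at most $2080/\kappa$ |
| [1], any $\vartheta\ge0$, any gains | common, constant | at most $92/\kappa^{2/3}$ |
| Scheme (4) | unknown, link-dependent, time-varying | at least $c/\sqrt\kappa$ |
| Any scheme in Proposition 3.3 | common, constant | at most $\sqrt{6/(\kappa-1)}$ |

**Example 2.** Suppose that two agents with unit weights do not know their constant delay $d$. They run (3) with $\mathcal Lx$ in place of $Lx(t-d)$, starting from zero data. Then

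$$z_1(t)+z_2(t)=\gamma\int_{t-d}^t\big(x_1(s)+x_2(s)\big)\,ds .$$

Any common limit $x_\infty$ therefore satisfies $\alpha\nabla F(x_\infty)+\gamma d\,x_\infty=0$. It differs from $x^*$ unless $x^*=0$. Scheme (4) reaches $x^*$ over the same links.

## VI. Conclusions

On a fixed, strongly connected, weight-balanced digraph, a leaderless time-invariant flow attains a rate of the optimal order $1/(\bar d\sqrt\kappa)$ for smooth convex costs with strongly convex average. It does so from any initial state and for arbitrary link delays below a known bound. Two questions remain open: the best dependence on the graph for such flows, and whether fewer than four vectors per message suffice.

## VII. Appendix

### A. Proof of Theorem 3.1

On constant signals, $\mathcal L=L$. The last three equations of (4) give $w=\nabla f(x)/l$, $u=p$ and $Lp=0$. Hence $u=\bar u=\bar w$.

The matrix $\delta\sigma I+L$ is invertible, so the second equation gives $y=-u/\sigma$. The mean of the first equation gives $\bar y=\bar u$. Therefore $u=y=p=0$, $Lx=0$ and $\bar w=0$, which force $x_i=x^*$. The identity $u=0$ means $Lz=w$.

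The converse follows by substitution. A suitable $z$ exists by Lemma 1, since $\sum_i\nabla f_i(x^*)=0$. ∎

### B. Proof of Theorem 3.2

Throughout, $C$ denotes absolute constants, and constants in $O(\cdot)$ may depend on $\eta,\lambda,\kappa$. Every smallness requirement on $\eta$ is absolute. Put

$$\mu=\frac\varepsilon8,\qquad b=\frac\delta\mu=1280\,\eta^3\lambda,\qquad K=\frac1{\eta\lambda}.$$

**Normalization.** Use $kt$ as the time variable, so that all delays are at most $\delta$. Subtract the chosen equilibrium, and replace $f_i$ by

$$l^{-1}\big[f_i(x^*+\cdot)-f_i(x^*)-\langle\nabla f_i(x^*),\cdot\rangle\big].$$

Each $f_i$ is now convex with 1-Lipschitz gradient and has minimum value $0$ at the origin. Moreover,

$$\sigma^2|a|^2\le2F(a),\qquad|\nabla F(a)|^2\le2F(a).\tag{8}$$

For $s<0$, set all delays to zero and redefine each state as $\max\{1+s,0\}$ times its value at time $0$. Absorb the resulting mismatch, which is $O(R_0)$ and supported in $[-1,1]$, into the disturbances. With $g=\nabla f(x)$ and $u=w-\mathcal Lz$, the following equations then hold on the whole real line:

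$$\begin{aligned}
\dot x&=\delta(y-u)-\mathcal Lx+\nu_1,& \dot y&=-\delta(\sigma y+u)-\mathcal Ly+\nu_2,\\
\dot w&=4\mu(g-w)+\nu_3,& \dot z&=u-p+\nu_4,\\
\dot p&=\varepsilon(u-p)-\mathcal Lp+\nu_5 .
\end{aligned}\tag{9}$$

Derivatives are identified with these right sides.

Fix $t\ge0$. For $\omega\ge0$ define

$$\|v\|_\omega=\sup_{s\le t}e^{-\omega(t-s)}|v(s)|,$$

which is nonincreasing in $\omega$. The disturbances satisfy

$$\mathcal N:=\sum_{i=1}^5\|\nu_i\|_\mu=O\big(R_0e^{-\mu t}+\nu_0\big).\tag{10}$$

If $v$ is bounded on $(-\infty,t]$ and $\dot v=a(h-v)$ with $a>0$, variation of constants gives

$$\|v\|_\omega\le2\|h\|_\omega\qquad(0\le\omega\le a/2).\tag{11}$$

The next two lemmas hold for blocks of any dimension, including scalars.

**Lemma 4.** Let $\dot v=h-\mathcal Lv$, with $h$, $\Pi v$ and $\dot v$ bounded on $(-\infty,t]$. For $0\le\omega\le4\mu$,

$$\|\Pi v\|_\omega\le\frac4\lambda\|h\|_\omega,\qquad \|\dot v\|_\omega\le\frac{10}\lambda\|h\|_\omega,$$

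$$\|\overline{\mathcal Lv}\|_\omega\le\frac{20\delta}\lambda\|h\|_\omega,\qquad \|\dot{\bar v}\|_\omega\le2\|h\|_\omega .$$

In addition, $\|v-\bar v(t)\|_\mu\le4\|h\|_\mu/\mu$.

*Proof.* Let $\Delta=\mathcal Lv-Lv$. Then

$$|\Delta_i(s)|\le\sum_ja_{ij}\int_{s-\delta}^s|\dot v_j| .$$

Since $\|A\|_2\le1$, this gives $\|\Delta\|_\omega\le2\delta\|\dot v\|_\omega$.

Write $\dot v=(h-\Delta)-Lv$. Lemma 1 and $\omega\le\lambda/2$ give

$$\|\Pi v\|_\omega\le\frac2\lambda\|h-\Delta\|_\omega,\qquad \|\dot v\|_\omega\le\frac5\lambda\|h-\Delta\|_\omega .$$

Hence $\|\Delta\|_\omega\le(10\delta/\lambda)\|h-\Delta\|_\omega$. For small $\eta$ we have $10\delta/\lambda\le1/2$, so $\|h-\Delta\|_\omega\le2\|h\|_\omega$. The first four bounds follow, because $\overline{\mathcal Lv}=\bar\Delta$.

For the last bound, use $\|v-\bar v(t)\|_\mu\le\|\Pi v\|_\mu+\|\dot{\bar v}\|_\mu/\mu$. ∎

**Lemma 5.** Let $w,z,p,\nu_4,\nu_5$ be bounded on $(-\infty,t]$ and satisfy the last two equations of (9), with $u=w-\mathcal Lz$. Let $0\le\omega\le4\mu$. Up to additive terms $O(\|\nu_4\|_\omega+\|\nu_5\|_\omega)$,

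$$\|u\|_\omega\le\frac{67}\lambda\|w\|_\omega,\qquad \|\bar u-\bar w\|_\omega\le\frac{120\delta}\lambda\|w\|_\omega .$$

*Proof.* All inequalities in this proof hold up to such additive terms. Put $B=\|w-p\|_\omega$. Lemma 4, applied to $\dot z=(w-p+\nu_4)-\mathcal Lz$, gives

$$\|u-p\|_\omega\le\frac{10B}\lambda,\qquad\|\overline{\mathcal Lz}\|_\omega\le\frac{20\delta B}\lambda .$$

Applied to $p$, it then gives

$$\|\Pi p\|_\omega\le\frac{40\varepsilon B}{\lambda^2}=\frac B4,\qquad\|\overline{\mathcal Lp}\|_\omega\le\frac{200\,\delta\varepsilon B}{\lambda^2} .$$

The mean satisfies $\dot{\bar p}=\varepsilon(\bar w-\overline{\mathcal Lz}-\bar p)-\overline{\mathcal Lp}+\bar\nu_5$. By (11),

$$\|\bar p\|_\omega\le2\|w\|_\omega+\frac{440\,\delta B}{\lambda^2}\le2\|w\|_\omega+\frac B4 .$$

Thus $B\le3\|w\|_\omega+B/2$, so $B\le6\|w\|_\omega$. The claims follow from $u=(u-p)+(p-w)+w$ and $\bar u-\bar w=-\overline{\mathcal Lz}$. ∎

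**Step 1: Past positions lie near a line.** Put

$$X=\bar x(t),\qquad Y=\bar y(t),\qquad G=\nabla F(X),\qquad E=F(X)+\tfrac12|Y|^2,$$

$$S=\|u\|_\mu+\sigma\|y\|_\mu+\mathcal N/\delta .$$

Inside a signal of the past time $s$, the vectors $X,Y,G$ are constants. The symbols $\dot X,\dot Y$ mean $\dot{\bar x}(t),\dot{\bar y}(t)$.

Lemma 4, applied to $y$, gives

$$\|y-Y\|_\mu\le4bS,\qquad|\dot Y|\le2\delta S.\tag{12}$$

For the analysis only, define scalar signals $\tau_i$ by $\tau_i(s)=s$ for $s\le0$ and $\dot\tau=1-\mathcal L\tau$. Let $\theta=\dot{\bar\tau}(t)$. Lemma 4 with $\omega=0$ gives

$$|\theta-1|\le20\eta^3,\qquad|\tau_j(s)-\bar\tau(t)|\le\frac4{\lambda^2}+2(t-s).$$

The signal $\xi=x-\delta\tau Y$ satisfies

$$\dot\xi=\big[\delta(y-Y-u)+\nu_1\big]-\mathcal L\xi .$$

By (12), the bracket has $\mu$-norm at most $2\delta S$. Put $e=\xi-\bar\xi(t)$, $c_j(s)=\delta(\tau_j(s)-\bar\tau(t))$ and $r=\mu(t-s)$. Lemma 4 yields

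$$x_j(s)=X+c_j(s)Y+e_j(s),\qquad|c_j(s)|\le b(1+2r),\qquad\|e\|_\mu\le8bS.\tag{13}$$

It also yields

$$|\dot X-\delta\theta Y|\le4\delta S,\qquad|\dot X-\delta\theta Y+\delta\bar u(t)|\le40\eta^3\delta S+\mathcal N.\tag{14}$$

From (13),

$$\|x-X\|_\mu\le2b|Y|+8bS.\tag{15}$$

**Step 2: The current means control the past.** For $r\ge0$ let $\ell_r=2b(1+2r)$, and define

$$q(r)=\langle Y,\nabla F(X+\ell_rY)-\nabla F(X-\ell_rY)\rangle,\qquad Q=\int_0^\infty e^{-r}q(r)\,dr .$$

The function $q$ is nonnegative and nondecreasing, so $q(r)\le e^rQ$. Also $Q\le12b|Y|^2$.

Let $g^0=(\nabla f_j(X))_j$. Apply Lemma 3 to each $f_j$ at the point (13), and average over $j$. With inner products taken block by block, we obtain

$$\|g-g^0\|_\mu\le C\big(\sqrt{bQ}+bS\big),\qquad\|\langle Y,g-g^0\rangle\|_{2\mu}\le\frac C\lambda\big(Q+bS^2\big).\tag{16}$$

Choose $z^0$ with $Lz^0=g^0-G$. The shifted signals

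$$g-g^0,\qquad w-g^0,\qquad u-G,\qquad z-z^0,\qquad p-G$$

satisfy the last three equations of (9) and the relation defining $u$. So do their inner products with a fixed vector, with the disturbances projected in the same way. By (11), Lemma 5 and (16),

$$\lambda\|u-G\|_\mu+|\bar u(t)-G|\le C\big(\sqrt{bQ}+bS\big)+O(\mathcal N),\tag{17}$$

$$\lambda\|\langle Y,u-G\rangle\|_{2\mu}+|\langle Y,\bar u(t)-G\rangle|\le\frac C\lambda\big(Q+bS^2\big)+O(\mathcal N|Y|).\tag{18}$$

Inserting (12) and (17) into the definition of $S$ gives

$$S\le|G|+\sigma|Y|+\frac C\lambda\sqrt{bQ}+\frac{Cb}\lambda S+O(\mathcal N).$$

Since $b/\lambda=1280\eta^3$, the term in $S$ on the right can be absorbed. Define

$$D=|G|^2+\sigma|Y|^2+KQ .$$

Then

$$\frac Q\lambda\le\eta D,\qquad\sqrt{bQ}\le C\eta^2\lambda\sqrt D,\qquad S^2\le CD+O(\mathcal N^2).\tag{19}$$

Below, $\mathcal R$ stands for any term of size $O(\mathcal N\sqrt E+\mathcal N^2)$. By (8), this includes terms $O(\mathcal N|X|)$, $O(\mathcal N|Y|)$ and $O(\mathcal N|G|)$.

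**Step 3: The energy.** By (14), (17) and (19),

$$\delta^{-1}\langle G,\dot X\rangle\le\theta\langle G,Y\rangle-|G|^2+C\eta D+\mathcal R .$$

The signal $\psi=\langle Y,y+\delta\tau G\rangle$ satisfies $\dot\psi=h-\mathcal L\psi$, where

$$h=-\delta\sigma\langle Y,y\rangle-\delta\langle Y,u-G\rangle+\langle Y,\nu_2\rangle .$$

By (12), (18) and (19),

$$\delta^{-1}\bar h(t)\le-\sigma|Y|^2+C\eta D+\mathcal R,\qquad\delta^{-1}\|h\|_{2\mu}\le\frac{CD}\lambda+\mathcal R .$$

Lemma 4 and $\delta/\lambda^2\le\eta^3$ give $\delta^{-1}|\overline{\mathcal L\psi}(t)|\le C\eta D+\mathcal R$. Taking the mean of the equation for $\psi$ at time $t$, we find

$$\delta^{-1}\langle Y,\dot Y\rangle\le-\theta\langle G,Y\rangle-\sigma|Y|^2+C\eta D+\mathcal R .$$

The same $\theta$ occurs in both estimates because $x$ and $y$ have the same delays. Adding them gives

$$\delta^{-1}\dot E\le-|G|^2-\sigma|Y|^2+C\eta D+\mathcal R.\tag{20}$$

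**Step 4: A term that dissipates $Q$.** Define

$$W=\int_0^\infty e^{-r}\big[F(X+\ell_rY)-F(X-\ell_rY)\big]\,dr .$$

By dominated convergence, $W$ is continuously differentiable in $(X,Y)$. Let $G_\pm=\nabla F(X\pm\ell_rY)$. Lemma 2 gives $|G_\pm-G|^2\le\ell_rq(r)$.

By (12) and (14), the time derivative of the bracket satisfies

$$\begin{aligned}
&\langle G_+-G_-,\dot X\rangle+\ell_r\langle G_++G_-,\dot Y\rangle\\
&\qquad\ge\delta\theta q(r)-8\delta S\sqrt{\ell_rq(r)}-4\delta S\ell_r\Big(|G|+\sqrt{\ell_rq(r)}\Big).
\end{aligned}$$

Integration and the Cauchy–Schwarz inequality give

$$\delta^{-1}\dot W\ge\theta Q-CS\sqrt{bQ}-CbS|G| .$$

Using (19), $Kb=1280\eta^2$ and the bound on $\theta$, we obtain

$$\delta^{-1}K\dot W\ge KQ-C\eta D-\mathcal R.\tag{21}$$

**Step 5: A term that dissipates $F(X)$.** Apply Lemma 4 to $\langle X,y\rangle$. Apply Lemma 5 to the inner products of $X$ with $w,z,p$. With $\omega=4\mu$ in both, and using (12), this gives

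$$\delta^{-1}\langle X,\dot Y\rangle\le-\langle X,\bar w(t)\rangle+\frac{C\delta}{\lambda^2}\|\langle X,w\rangle\|_{4\mu}+C\sigma|X|(|Y|+S)+\mathcal R.\tag{22}$$

Put $\pi_j(s)=\frac12|x_j(s)-X|^2$. Lemma 2 and $f_j(x_j)\le\langle x_j,g_j\rangle$ give the usual inequality for a gradient evaluated at a nearby point (compare [20]):

$$\langle X,g_j(s)\rangle+\pi_j(s)\ge f_j(X)\ge0 .$$

Let $h^+$ and $h^-$ be the solutions, bounded on $(-\infty,t]$, of

$$\dot h^+=4\mu\big(\langle X,g\rangle+\pi-h^+\big),\qquad\dot h^-=4\mu(\pi-h^-).$$

By (11), $\langle X,w\rangle$ differs from $h^+-h^-$ by a signal of $\mu$-norm $O(\mathcal N|X|)$.

We have $h_j^+\ge f_j(X)\ge0$ and $\dot h_j^+\ge-4\mu h_j^+$. Therefore

$$\overline{h^+}(t)\ge F(X),\qquad\|h^+\|_{4\mu}=|h^+(t)|\le\overline{h^+}(t)/\lambda .$$

By (11) and (15),

$$\|h^-\|_{2\mu}\le\|x-X\|_\mu^2/\lambda\le C(|Y|^2+S^2).$$

Substitute these bounds into (22). The coefficient of $\overline{h^+}(t)$ is $-1+C\delta/\lambda^3=-1+C\eta^3\le-3/4$. By (8), the third term of (22) is at most $F(X)/4+C(|Y|^2+S^2)$. By (14), $\delta^{-1}\langle\dot X,Y\rangle\le C(|Y|^2+S^2)$. Hence

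$$\delta^{-1}\frac d{dt}\langle X,Y\rangle\le-\tfrac12F(X)+C(|Y|^2+S^2)+\mathcal R.\tag{23}$$

**Step 6: Conclusion.** Take the Lyapunov function

$$V=E-KW+\eta\sigma\langle X,Y\rangle .$$

By Lemma 2, the bracket in $W$ has absolute value at most $2\ell_r|G||Y|+\ell_r^2|Y|^2/2$. With (8), this gives $K|W|\le C\eta^2E$. Also $\sigma|\langle X,Y\rangle|\le E$. Thus $E/2\le V\le2E$ for small $\eta$.

Combine (19), (20), (21) and (23). For almost every $t\ge0$,

$$\delta^{-1}\dot V\le-(1-C\eta)D-\tfrac12\eta\sigma F(X)+\mathcal R\le-\tfrac12\eta\sigma E+\mathcal R .$$

Young's inequality gives $\mathcal R\le\frac14\eta\sigma E+O(\mathcal N^2)$. Therefore

$$\dot V\le-2\rho'V+O(\mathcal N^2),\qquad\rho'=\frac{\eta\delta\sigma}{16}\le\frac\mu2 .$$

Since $V(0)=O(R_0^2)$, estimate (10) yields $\sqrt E=O(R_0e^{-\rho't}+\nu_0)$.

Finally, $D=O(E)$, so (8), (15) and (19) give $\max_i|x_i(t)|=O(\sqrt E+\mathcal N)$. In the original time variable the rate is $k\rho'$, which is the value in (6). ∎

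### C. Proof of Proposition 3.3

Choose two disjoint groups of $N_0=\lfloor N/2\rfloor$ agents. Define $a>0$ by

$$2\cosh a-2=\frac{2N}{N_0(\kappa-1)} .$$

Then $a^2\le6/(\kappa-1)$. For $v\in\mathbb R^n$, put $v_0=1$ and

$$\phi_r(v)=(v_r-v_{r+1})^2\quad(0\le r<n),\qquad\phi_n(v)=(1-e^{-a})v_n^2 .$$

Give every agent the cost $m|v|^2/2$. Add $\frac{l-m}4\sum_{r\text{ even}}\phi_r$ in the first group and $\frac{l-m}4\sum_{r\text{ odd}}\phi_r$ in the second. All Hessians lie between $mI$ and $lI$. Substitution shows that $x^*_r=e^{-ar}$. In particular, $|x^*|$ and $|\nabla f_j(x^*)|$ are bounded independently of $n$.

For every $r<n$, each local gradient leaves $\mathcal E_r$ or $\mathcal E_{r+1}$ invariant. A message received before time $(r+1)\bar d$ was sent before time $r\bar d$. By induction, all vectors lie in $\mathcal E_r$ before time $r\bar d$.

The error at time $(n-2)\bar d$ is therefore at least $e^{-an}$. Letting $n\to\infty$ gives $\rho\bar d\le a$. ∎

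### D. Proof of Theorem 3.4

We may assume $\rho>0$. Rescale time so that $\bar d=1$, and absorb $\alpha$ into $m$ and $l$. Put $\Theta=1+\vartheta$ and identify $\mathbb R^4$ with $\mathbb C^2$. All costs below have minimizer $0$.

The hypothesis excludes nonzero solutions $x=e^{st}x_0$ with $s\ne0$ and $\operatorname{Re}s>-\rho$. Indeed, the accompanying state $z=\gamma e^{-sd}Lx/s$ has zero mean.

**Identical costs.** Let all Hessians equal $hI$. An eigenvalue $\zeta\in\{0,2,1\pm\mathrm i\}$ of $L$ gives the characteristic equation

$$s^2+hs\big(\Theta-\vartheta(1-\zeta)e^{-sd}\big)+(\beta s+\gamma)\zeta e^{-sd}=0 .$$

For $d=0$, $\zeta=0$ and $h=m$, one root is $-m$. For $d=0$, $\zeta=2$ and $h=l$, the reciprocals of the two roots sum to $-(l(1+2\vartheta)+2\beta)/(2\gamma)$, and each has modulus at most $1/\rho$. Hence

$$\rho\le m,\qquad\rho\le\frac{4\gamma}{\kappa m\Theta}.\tag{24}$$

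For $\zeta=2$ and $h=m$, the equation is

$$s^2+m\Theta s=-\big((m\vartheta+2\beta)s+2\gamma\big)e^{-sd}.$$

Suppose the right side had the larger modulus at $s=2\pi\mathrm i$. Then the two moduli would agree at some $s=\mathrm i\omega$ with $\omega>2\pi$, and some $d\in[0,1]$ would make this point a root. That is excluded, so

$$\max\{4\pi\beta,\ 2\gamma\}\le2\pi(2\pi+m\Theta).$$

If $m\Theta\ge1$, then $\gamma\le23m\Theta$. Now (24) gives $\rho\le92/\kappa$, which proves (7).

Assume from now on that $m\Theta<1$. Then $\beta\le4$ and $\gamma\le23$, and (24) gives

$$\rho^2\le\frac{92}{\kappa\Theta}.\tag{25}$$

**Different costs.** Take $d=0$. For $a\in[0,1]$ and $0<h\le l-m$, give agent $j$ the Hessian

$$mI+h\,v_jv_j^*,\qquad v_j=\big(\sqrt a,\ \sqrt{1-a}\,\mathrm i^{\,j}\big).$$

Put $\zeta=1-\mathrm i$, $c=\vartheta+1/\zeta$, and

$$Z_0=\frac1{s+m},\qquad Z_1=\frac{sc}{\gamma+msc+s^2/\zeta+\beta s}.$$

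Substitution shows that (3) has a solution whose gradient argument $(I+\vartheta L)x$ has the blocks

$$e^{st}\big(\sqrt a\,Z_0,\ \sqrt{1-a}\,Z_1\mathrm i^{\,j}\big),$$

provided that

$$aZ_0+(1-a)Z_1=-1/h.\tag{26}$$

Take $s=\mathrm i\omega$ with $\omega=\gamma/(50\Theta)<1/2$. Since $|c|\le\Theta$, we have $Z_1=(sc/\gamma)/(1+\Delta)$, where

$$|\Delta|\le\frac6{50\Theta},\qquad\frac{sc}\gamma=\frac{-\frac12+\mathrm i(\vartheta+\frac12)}{50\Theta},\qquad\Big|\frac{sc}\gamma\Big|\le\frac1{50}.$$

Thus $|Z_1-sc/\gamma|\le1/(200\Theta)$, and so

$$\operatorname{Re}Z_1\le-\frac1{200\Theta},\qquad0<\operatorname{Im}Z_1\le\frac1{50}.$$

If $m>\omega/(8\Theta)$, then (24) gives $\rho\le1600\Theta/\kappa$.

Otherwise $\operatorname{Im}Z_0\le-1/(2\omega)\le-1$, so some $a\in(0,1/2]$ makes the left side of (26) real. Its value is then

$$(1-a)\Big(\operatorname{Re}Z_1+\frac m\omega\operatorname{Im}Z_1\Big)\le-\frac1{800\Theta}.$$

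Hence (26) holds for some $h\in(0,800\Theta]$. An undamped solution is excluded, so $l-m<800\Theta$. This gives

$$\rho\le m\le\frac{800\Theta}{\kappa-1}\le\frac{1600\Theta}\kappa .$$

In both cases $\rho\le1600\Theta/\kappa$. Multiplying by (25) yields $\rho^3\le147200/\kappa^2<92^3/\kappa^2$, which completes the proof of (7). ∎
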